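\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[mathscr]{eucal}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tb}{\textbf}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp bounds on the gain of smoothing over filtering for scalar models of finite order, and the extremality of Sobolev spaces}
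\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing is more accurate than filtering, and it is a classical problem to say by how much. We solve this problem exactly, for every order $n$, for time-invariant models with one noise input, one output, and no pole or zero in the open right half-plane. Smoothing divides the steady-state error variance of any linear functional of the state by at most $\kappa_n$, and the determinant of the error covariance by at most $\delta_n$. Both constants are explicit, and both are attained by the $n$-fold integral of white noise, whose space of trajectories is a Sobolev space. They grow like $(10.30\ldots)^n$ and $\exp(7\zeta(3)n^2/2\pi^2)$ on the logarithmic scale. The same constants are sharp for Wiener filtering of a scalar stationary signal in independent coloured noise, in discrete or continuous time, when the signal-to-noise spectrum is rational of order $n$. The first bound comes from a subordination of reproducing kernels. The second is an isoperimetric inequality: we write the information carried by future observations as a spherical area plus a Green energy, and then symmetrize. Dually, among the same systems, the chain of $n$ integrators has the smallest optimal stability margin.
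\end{abstract}

\section{INTRODUCTION}

\tb{Context.} \citet{AB22} attach two reproducing kernels to a linear stochastic differential equation with noisy observations. The kernel $K$ is the covariance of the smoothing error, and it reproduces a Hilbert space of trajectories. The kernel $\Lambda$ reproduces a space of information vectors. These spaces are proposed there as the counterparts, in estimation, of Sobolev spaces. On the diagonal, the kernels are tied to the covariance $\Pi$ of the filtering error by the Bryson--Frazier formula $K=\Pi-\Pi\Lambda\Pi$, so that $K\preccurlyeq\Pi$.

This inequality says that it pays to wait for future observations. We are interested in the reverse one: how much can it pay? In terms of trajectories, the largest ratio between $\Pi$ and $K$ is the squared norm of the best operator extending a trajectory from the past to the whole time axis. The question is thus to compare the extension constants of all these spaces. It turns out that, for scalar models, the classical Sobolev space is the extremal member of the family.\\

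\noindent\tb{Main results.} Consider a minimal time-invariant model of order $n$ with one noise input and one output. Assume that its transfer function has no pole and no zero in the open right half-plane. Every scalar stationary signal with a rational spectral density has such a model. Let $r_1\ge\dots\ge r_n$ be the eigenvalues of $K^{-1}\Pi$ in steady state. Theorem~\ref{thm:main} states that
\[
r_1\le\kappa_n,\qquad r_1\cdots r_n\le\delta_n=\prod_{i,j=1}^n2\cos\frac{\pi(i-j)}{2n},\qquad \frac1{r_i}+\frac1{r_{n+1-i}}\ge1 ,
\]
where $\kappa_1=2$, $\kappa_2=4+2\sqrt2$, $\kappa_3=18+12\sqrt2$, and in general $\kappa_n$ is the top eigenvalue of an explicit matrix. The bounds hold at every noise level. All of them are equalities for the chain of $n$ integrators, which is the only extremizer of the first. The assumption on poles and zeros is necessary for any bound independent of the noise level. Theorem~\ref{thm:wiener} removes the state-space model and allows coloured noise. For independent, purely nondeterministic, scalar stationary Gaussian signal and noise whose spectral ratio is rational of order $n$, the largest possible ratio of the causal to the noncausal Wiener error, as a supremum, is exactly $\kappa_n$.\\

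\noindent\tb{Related work.} \citet{AC71} bounded the improvement due to smoothing, for the observed signal in white noise, in terms of the peak signal-to-noise ratio. In the same setting, \citet{GSV05} expressed the filtering error as an average of smoothing errors over noise levels, and \citet{VWCS13} studied finite lookahead. For a given system, the eigenvalues of the product of the two Riccati solutions are the invariants of \citet{JS83}. The largest one determines the optimal stability margin \citep{GM89}, and a related eigenvalue gives the competitive ratio of causal control \citep{SLH22}. These are formulas for one system at a time, whereas we maximize over all systems of a given order.

The closest earlier results come from analysis. The inequality between the causal and noncausal errors is known there as $K$-closedness of a couple of weighted Hardy spaces. It holds uniformly in the noise level exactly when the logarithm of the spectral ratio has bounded mean oscillation \citep{CMW92,KX94}. This gives some finite bound on $r_1$ for each $n$, but neither the best constant nor the extremizer. \citet{Kal02} determined the best extension operator for the Sobolev space on a half-line, and the exponential growth rate of $\kappa_n$ is due to him. To our knowledge, the extremality of this case among all scalar models, and the determinant inequality, are new.\\

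Section~\ref{sec:setting} states the results. Section~\ref{sec:disc} reduces them to the study of one kernel on the unit disc, and Section~\ref{sec:extremal} solves the resulting extremal problems. Section~\ref{sec:complements} draws consequences for control and delimits the assumptions. A summary is given in Section~\ref{sec:summary}, and the constants are computed in the Appendix.

\section{FILTERING AND SMOOTHING OF SCALAR MODELS}\label{sec:setting}

\subsection{STATEMENT OF THE PROBLEM}

Let $w$ and $b$ be independent standard scalar Wiener processes. The state $x(t)\in\R^n$ and the scalar observation $y(t)$ satisfy
\begin{equation}\label{eq:model}
dx=Fx\,dt+G\,dw,\qquad dy=Hx\,dt+db,\qquad x(t_0)\sim\mathcal N(0,\Pi_0),
\end{equation}
with $x(t_0)$ independent of $(w,b)$. The real matrices $F,G,H$ are constant, and the noise intensities have been absorbed in $G$ and $H$. We assume that $(F,G)$ is controllable and $(H,F)$ is observable, so that the transfer function $g(s)=H(s-F)^{-1}G$ has degree $n$. Consider the Riccati equations
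\begin{align}
\dot\Pi(t)&=F\Pi(t)+\Pi(t)F^*-\Pi(t)H^*H\Pi(t)+GG^*,&\Pi(t_0)&=\Pi_0,\label{eq:ricPi}\\
-\dot\Sigma(t)&=F^*\Sigma(t)+\Sigma(t)F-\Sigma(t)GG^*\Sigma(t)+H^*H,&\Sigma(T)&=0.\label{eq:ricSigma}
\end{align}
The covariance of $x(t)$ given the observations on $[t_0,t]$ is $\Pi(t)$. For $t_0<t\le T$, its covariance given the observations on $[t_0,T]$ is
\begin{equation}\label{eq:Kfinite}
K(t,t|T)=\Pi(t)-\Pi(t)\Lambda(t,t|T)\Pi(t)=\big(\Pi(t)^{-1}+\Sigma(t)\big)^{-1},
\end{equation}
where $\Lambda(t,t|T)$ is the observability Gramian of $(H,F-\Pi(\cdot)H^*H)$ on $[t,T]$. These are the Bryson--Frazier and two-filter formulas \citep{KSH00,AB22}.

When $t-t_0$ and $T-t$ tend to infinity, $\Pi(t)$ and $\Sigma(t)$ converge to the positive definite equilibria $\Pi$ and $\Sigma$ of \eqref{eq:ricPi}--\eqref{eq:ricSigma}. The matrix $A=F-\Pi H^*H$ is Hurwitz, and \eqref{eq:Kfinite} becomes
\begin{equation}\label{eq:Ksteady}
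K=\Pi-\Pi\Lambda\Pi=(\Pi^{-1}+\Sigma)^{-1},\qquad \Lambda=\int_0^\infty e^{\tau A^*}H^*He^{\tau A}d\tau .
\end{equation}
We call \emph{smoothing gains} the eigenvalues $r_1\ge\dots\ge r_n>1$ of $K^{-1}\Pi=\Id+\Sigma\Pi$. The number $r_1$ is the largest factor by which smoothing divides the error variance of a linear functional of the state. The number $\frac12\log(r_1\cdots r_n)$ is the mutual information between the state and the future observations, given the past ones. Our assumption is
\begin{equation}\label{eq:H}\tag{H}
g\text{ has no pole and no zero in }\{\re s>0\}.
\end{equation}
Poles and zeros on the imaginary axis are allowed. For a stationary signal, \eqref{eq:H} selects the realization whose state is a function of the past of the signal.

\subsection{THE SHARP BOUNDS}

Denote by $\kappa_n$ and $\delta_n$ the values of $r_1$ and $r_1\cdots r_n$ for the chain of integrators $g(s)=s^{-n}$. To express them, introduce the Butterworth polynomial
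\[
\beta(s)=\prod_{j=1}^n(s+c_j)=\sum_{j=0}^n\beta_js^j,\qquad c_j=e^{i\pi(2j-n-1)/2n},
\]
which satisfies $|\beta(i\omega)|^2=1+\omega^{2n}$. Set $\beta_j=0$ for $j\notin\{0,\dots,n\}$, and let $J$ be the matrix reversing the order of the $n$ coordinates. The following is proved in the Appendix.

\begin{prop}\label{prop:constants}
Let $\Sigma^{(n)}$ be the $n\times n$ matrix with entries $\Sigma^{(n)}_{ij}=\sum_{l\ge0}(-1)^l\beta_{i-1-l}\beta_{j+l}$. Then
\[
\kappa_n=1+\lambda_{\max}\big(J\Sigma^{(n)}J\Sigma^{(n)}\big),\qquad \delta_n=\prod_{i,j=1}^n2\cos\frac{\pi(i-j)}{2n}.
\]
Moreover $\kappa_n^{1/n}\to e^{8\mathsf C/\pi}=10.30\ldots$, where $\mathsf C$ is Catalan's constant, and $n^{-2}\log\delta_n\to7\zeta(3)/(2\pi^2)$.
\end{prop}

\begin{thm}\label{thm:main}
If the model \eqref{eq:model} satisfies \eqref{eq:H}, then
\begin{enumerate}
\item[(i)] $r_1\le\kappa_n$, that is, $\Pi\preccurlyeq\kappa_nK$;
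\item[(ii)] $r_1\cdots r_n\le\delta_n$, that is, $\det\Pi\le\delta_n\det K$;
\item[(iii)] $r_i^{-1}+r_{n+1-i}^{-1}\ge1$ for all $i$. In particular $\tr(\Pi^{-1}K)\ge n/2$, and at most $\lfloor n/2\rfloor$ gains exceed $2$.
\end{enumerate}
Equality holds in (i), (ii) and (iii) when $g(s)=cs^{-n}$, and (i) is strict for every other $g$. If $\Pi_0\preccurlyeq\Pi$, for instance if the initial state is known, then (i)--(iii) also hold with $\Pi(t)$ and $K(t,t|T)$ in place of $\Pi$ and $K$, for all $t_0<t\le T$.

If \eqref{eq:H} fails, then $r_1$ is unbounded over the models $(F,G,\gamma H)$, $\gamma>0$.
\end{thm}

The second theorem does not refer to a realization. Recall that a stationary Gaussian process is purely nondeterministic if and only if it has a spectral density which is the squared modulus of a nonzero function of the Hardy space.

\begin{thm}\label{thm:wiener}
Let $X$ and $V$ be independent, centred, purely nondeterministic, real stationary Gaussian processes, either in discrete time or mean-square continuous in continuous time. Assume that their spectral densities satisfy $S_X/S_V=|g|^2$, on the unit circle or the imaginary axis respectively, for a real rational function $g$ of degree at most $n$. Set $Y=X+V$. Then every $\xi$ in the closed linear span of $\{X(t),V(t):t\le0\}$ satisfies
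\begin{equation}\label{eq:wiener}
\Var\big(\xi\,|\,Y(t),\,t\le0\big)\le\kappa_n\Var\big(\xi\,|\,Y(t),\text{ all }t\big).
\end{equation}
The mutual information between $(X(t))_{t\le0}$ and $(Y(t))_{t>0}$, given $(Y(t))_{t\le0}$, is at most $\frac12\log\delta_n$. For each $n$, and for both kinds of time, the two constants are best possible. This remains true of $\kappa_n$ if only $\xi=X(0)$ is considered.
\end{thm}

\section{REDUCTION TO A KERNEL ON THE DISC}\label{sec:disc}

\subsection{THE OPERATOR $\sT_g$}

Let $\cH^2$ be the Hardy space of the unit disc $\D$, with reproducing kernel $k_\zeta(z)=(1-z\bar\zeta)^{-1}$. The kernel of a bounded operator $L$ on $\cH^2$ is the function $\langle Lk_\zeta,k_z\rangle$. It is positive semidefinite if and only if $L\succcurlyeq0$. For $f\in L^\infty(\partial\D)$, we write $\T_f$ for the Toeplitz operator of symbol $f$. If $f$ is bounded and holomorphic, $\T_f$ is the multiplication by $f$, and $\T_f\T_f^*$ has kernel $f(z)\overline{f(\zeta)}/(1-z\bar\zeta)$.

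Let $g=p/q$, where $p,q$ are nonzero coprime complex polynomials of degree at most $n$. By the Fej\'er--Riesz theorem, there is a polynomial $\chi$ of degree at most $n$, with no zero in $\overline\D$ and $\chi(0)>0$, such that $|\chi|^2=|p|^2+|q|^2$ on $\partial\D$. Set $M=q/\chi$ and $N=p/\chi$. Since $p$ and $q$ are coprime, there are polynomials $\tilde M,\tilde N$ such that
\begin{equation}\label{eq:MN}
g=N/M,\qquad |M|^2+|N|^2=1\text{ on }\partial\D,\qquad \tilde MM+\tilde NN=1 .
\end{equation}
We study the operator
\begin{equation}\label{eq:T}
\sT_g=\T_M\T_M^*+\T_N\T_N^*,\qquad\text{with kernel}\quad\frac{M(z)\overline{M(\zeta)}+N(z)\overline{N(\zeta)}}{1-z\bar\zeta}.
\end{equation}
It is the classical operator of the Toeplitz corona theorem. It is invertible by the last identity in \eqref{eq:MN}, and it does not change when $g$ is multiplied by a constant of modulus one.

For a polynomial $f$ of degree at most $n$, let $f^\sharp(z)=z^n\overline{f(1/\bar z)}$. The function $B=\chi^\sharp/\chi$ is a Blaschke product of degree $n$. If $P_-$ is the orthogonal projection of $L^2(\partial\D)$ onto $(\cH^2)^\perp$, then
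\[
\|f\|^2-\langle\sT_gf,f\rangle=\|P_-(\bar Mf)\|^2+\|P_-(\bar Nf)\|^2,\qquad f\in\cH^2 .
\]
As $\bar MB=q^\sharp/\chi$ and $\bar NB=p^\sharp/\chi$ on $\partial\D$, the operator $\Id-\sT_g$ is positive semidefinite and vanishes on $B\cH^2$. It therefore acts on the $n$-dimensional space
\[
E=\cH^2\ominus B\cH^2=\{f/\chi:\deg f<n\}.
\]
We denote by $r_1(g)\ge\dots\ge r_n(g)\ge1$ the eigenvalues of $\sT_g^{-1}$ on $E$. Thus $r_1(g)=\|\sT_g^{-1}\|$ and $\prod_ir_i(g)=1/\det\sT_g$.

A M\"obius map between two discs or half-planes induces a unitary map between their Hardy spaces, which intertwines the multiplication operators. So the $r_i(g)$ are invariant under automorphisms of $\D$, and they can be computed on the right half-plane through $s=(1-z)/(1+z)$. We make this identification from now on. The chain of integrators becomes
\[
g_n(z)=\Big(\frac{1+z}{1-z}\Big)^n,
\]
and we write $M_n,N_n$ for its factors \eqref{eq:MN}. Let $\cR_n$ be the set of rational functions of degree at most $n$ with no zero and no pole in $\D$.

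\subsection{RELATION WITH $K$ AND $\Lambda$}

The next lemma is a form of the computation of the Hankel singular values of normalized coprime factors \citep{GM89}.

\begin{lem}\label{lem:kalman}
The smoothing gains of \eqref{eq:model} are the numbers $r_i(g)$. This does not require \eqref{eq:H}.
\end{lem}
\begin{proof}
The algebraic Riccati equation reads
\begin{equation}\label{eq:lyap}
A\Pi+\Pi A^*+\Pi H^*H\Pi+GG^*=0 .
\end{equation}
Set $M(s)=1-H(s-A)^{-1}\Pi H^*$ and $N(s)=H(s-A)^{-1}G$. Then $M=\det(s-F)/\det(s-A)$ and $N=Mg$. With $\Phi=(i\omega-A)^{-1}$, equation \eqref{eq:lyap} gives $\Phi(\Pi H^*H\Pi+GG^*)\Phi^*=\Phi\Pi+\Pi\Phi^*$, whence $|M|^2+|N|^2=1$ on the imaginary axis. Since the model is minimal and $A$ is Hurwitz, $(M,N)$ is the pair \eqref{eq:MN} up to a constant of modulus one.

Identify the Hardy space with $L^2(0,\infty)$ by the Laplace transform. Convolution by the row $(M,N)$ is a co-isometry from $L^2(\R)^2$ onto $L^2(\R)$. Splitting its input into past and future gives $\Id=\sT_g+\Gamma\Gamma^*$, where $\Gamma$ is the Hankel operator with integral kernel $He^{(t+\tau)A}(-\Pi H^*,G)$. By \eqref{eq:lyap}, $\Gamma\Gamma^*=\cO\Pi\cO^*$, where $(\cO x)(t)=He^{tA}x$. Since $\cO^*\cO=\Lambda$, the nonzero eigenvalues of $\Id-\sT_g$ are those of $\Lambda\Pi$. Finally $\Id-\Lambda\Pi=\Pi^{-1}K$ by \eqref{eq:Ksteady}.
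\end{proof}

In particular $\kappa_n=r_1(g_n)$ and $\delta_n=\prod_ir_i(g_n)$.

\section{SOLVING THE EXTREMAL PROBLEMS}\label{sec:extremal}

Every $g\in\cR_n$ is a constant times a product of $n$ factors $(1-\alpha_jz)/(1-\alpha_j'z)$, with $|\alpha_j|,|\alpha'_j|\le1$. Each factor maps $\D$ onto a point, an open disc or an open half-plane, which does not contain $0$. After a rotation, this image lies in the open right half-plane. Hence
\begin{equation}\label{eq:factors}
g=e^{i\vartheta}\varphi_1\cdots\varphi_n,\qquad \deg\varphi_j\le1,\qquad\re\varphi_j>0\text{ on }\D .
\end{equation}

\subsection{THE LARGEST GAIN: SUBORDINATION OF KERNELS}

The argument is in the spirit of Littlewood's subordination principle. Multiplying by the kernel of $\Id-\T_\psi\T_\psi^*$ is a device used by \citet{Jur07} for composition operators.

\begin{prop}\label{prop:norm}
If $g\in\cR_n$, then $r_1(g)\le\kappa_n$. Equality holds if and only if $g=e^{i\vartheta}g_n\circ\psi$ for some real $\vartheta$ and some automorphism $\psi$ of $\D$.
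\end{prop}
\begin{proof}
We may take $\vartheta=0$ in \eqref{eq:factors}. The geometric mean $\varphi=\exp(\frac1n\sum_j\log\varphi_j)$, defined with principal logarithms, has positive real part. So $\psi=(\varphi-1)/(\varphi+1)$ maps $\D$ into $\D$, and $g=\varphi^n=g_n\circ\psi$. The last identity means that $(M_n\circ\psi)N=(N_n\circ\psi)M$. Together with \eqref{eq:MN}, it gives
\begin{equation}\label{eq:theta}
(M_n\circ\psi,\,N_n\circ\psi)=\Theta\,(M,N),\qquad\Theta:=\tilde M\,(M_n\circ\psi)+\tilde N\,(N_n\circ\psi).
\end{equation}
The function $\Theta$ is bounded and holomorphic. The function $|M_n|^2+|N_n|^2$ is subharmonic and nonconstant, so it is strictly less than $1$ in $\D$. It is also bounded below by a positive constant. Taking norms in \eqref{eq:theta}, we see that $|\Theta|\le1$ a.e.\ on $\partial\D$, hence in $\D$, and that $1/\Theta$ is bounded in $\D$.

By definition of $\kappa_n$, the kernel of $\sT_{g_n}-\kappa_n^{-1}\Id$ is positive semidefinite. Evaluate it at $(\psi(z),\psi(\zeta))$ and multiply it by $(1-\psi(z)\overline{\psi(\zeta)})/(1-z\bar\zeta)$, which is the kernel of $\Id-\T_\psi\T_\psi^*\succcurlyeq0$. By Schur's product theorem and \eqref{eq:theta}, the kernel
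\[
\frac{\Theta(z)\overline{\Theta(\zeta)}\big(M(z)\overline{M(\zeta)}+N(z)\overline{N(\zeta)}\big)-\kappa_n^{-1}}{1-z\bar\zeta}
\]
is positive semidefinite. Thus $\T_\Theta\sT_g\T_\Theta^*\succcurlyeq\kappa_n^{-1}\Id$. Since $\T_\Theta^*$ is an invertible contraction, every $f\in\cH^2$ can be written $f=\T_\Theta^*h$, and
\begin{equation}\label{eq:chain}
\langle\sT_gf,f\rangle\ge\kappa_n^{-1}\|h\|^2\ge\kappa_n^{-1}\|f\|^2 .
\end{equation}
This proves the inequality.

If $r_1(g)=\kappa_n$, apply \eqref{eq:chain} to a corresponding eigenvector. We get $\|\T_\Theta^*h\|=\|h\|$. A nonzero function of $\cH^2$ is nonzero a.e.\ on $\partial\D$, so $|\Theta|=1$ a.e. By \eqref{eq:theta}, this forces $|\psi|=1$, that is $|\arg\varphi|=\pi/2$, a.e.\ on $\partial\D$. Now $\arg\varphi$ is the mean of the $\arg\varphi_j\in[-\pi/2,\pi/2]$. These bounded harmonic functions therefore all coincide with $\arg\varphi$, on the boundary and hence inside. So $\varphi$ is a positive multiple of $\varphi_1$. The map $\psi:\D\to\D$ then has degree at most one and unimodular boundary values, so it is an automorphism. The converse follows from conformal invariance.
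\end{proof}

\subsection{THE INFORMATION AS AN AREA PLUS AN ENERGY}

Subordination does not compare determinants, because $\psi$ may cover parts of the disc several times. We first give the determinant a geometric form. Let $dA$ be the Lebesgue measure and set
\[
d\mu_g=\frac1\pi\frac{|g'|^2}{(1+|g|^2)^2}\,dA,\qquad U_g=-\log\big(|M|^2+|N|^2\big).
\]
The measure $\mu_g$ is the pull-back by $g$ of the normalized area of the Riemann sphere. The function $U_g$ is smooth on $\overline\D$, nonnegative, and zero on $\partial\D$. Since $U_g=-\log|M|^2-\log(1+|g|^2)$, it is the Green potential of $\mu_g$:
\begin{equation}\label{eq:green}
-\Delta U_g\,dA=4\pi\,d\mu_g,\qquad\int_\D U_g\,d\mu_g=\frac1{4\pi}\int_\D|\nabla U_g|^2dA .
\end{equation}

Call $g\in\cR_n$ \emph{regular} if it has no zero and no pole on $\partial\D$. For any $g\in\cR_n$ and $\rho<1$, the function $g(\rho\,\cdot)$ is regular. The Fej\'er--Riesz factor of a strictly positive trigonometric polynomial depends continuously on it. Hence, as $\rho\to1$, the pair \eqref{eq:MN} of $g(\rho\,\cdot)$ converges to that of $g$ uniformly on a neighbourhood of $\overline\D$. It follows that $U_g$, the density of $\mu_g$ and the numbers $r_i(g)$ are the limits of their regular counterparts, uniformly on $\overline\D$ for the first two.

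\begin{lem}\label{lem:area}
If $g\in\cR_n$, then
\begin{equation}\label{eq:area}
\sum_{i=1}^n\log r_i(g)=\mu_g(\D)+\int_\D U_g\,d\mu_g .
\end{equation}
\end{lem}
\begin{proof}
We may assume that $g$ is regular. Then $m=\log M$ and $\ell=\log N$ are holomorphic near $\overline\D$. On $\partial\D$, \eqref{eq:MN} gives $1/(\bar NM)=\bar M/\bar N+N/M$. Taking Toeplitz operators,
\[
(\T_N^*)^{-1}\T_M^{-1}=\T_M^*(\T_N^*)^{-1}+\T_M^{-1}\T_N .
\]
Multiplying by $\T_M$ on the left and $\T_N^*$ on the right shows that $\sT_g$ is a multiplicative commutator:
\[
\sT_g=\T_M(\T_N^*)^{-1}\T_M^{-1}\T_N^*=e^{\T_m}e^{-\T_\ell^*}e^{-\T_m}e^{\T_\ell^*}.
\]
We use the formula of Pincus and \citet{HH73}: if $L_1,L_2$ are bounded and $[L_1,L_2]$ is of trace class, then $\det(e^{L_1}e^{L_2}e^{-L_1}e^{-L_2})=\exp\tr[L_1,L_2]$. Here the commutator $\T_\ell^*\T_m-\T_m\T_\ell^*$ is a product of two Hilbert--Schmidt Hankel operators. Its trace is $\sum_{k\ge1}km_k\bar\ell_k$, where $m_k,\ell_k$ are the Taylor coefficients. Therefore
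\begin{equation}\label{eq:HH}
\det\sT_g=\exp\sum_{k\ge1}km_k\bar\ell_k=\exp\Big(\frac1\pi\int_\D m'\,\overline{\ell'}\,dA\Big).
\end{equation}
As $\det\sT_g>0$, taking moduli gives
\[
\log\det\sT_g=\frac1{4\pi}\int_\D\nabla\log|M|^2\cdot\nabla\log|N|^2\,dA .
\]
Set $h_\pm=\log(1+|g|^{\pm2})$, so that $-h_+=\log|M|^2+U_g$ and $-h_-=\log|N|^2+U_g$. The function $U_g$ vanishes on $\partial\D$, so it is orthogonal to harmonic functions for the Dirichlet inner product. Hence
\[
\int_\D\nabla h_+\cdot\nabla h_-\,dA=4\pi\log\det\sT_g+\int_\D|\nabla U_g|^2dA .
\]
A direct computation gives $\nabla h_+\cdot\nabla h_-=-4|g'|^2/(1+|g|^2)^2$, so the left side equals $-4\pi\mu_g(\D)$. We conclude by \eqref{eq:green}.
\end{proof}

\subsection{THE PRODUCT OF THE GAINS: SYMMETRIZATION}

The map $\log g_n$ sends $\D$ conformally onto the strip $S=\{t+iv:|v|<\pi n/2\}$. For another $g$, the map $\log g$ spreads $\D$ over the plane in several sheets. We show that the total length of the sheets above each vertical line is at most $\pi n$, and then gather them into $S$ by Steiner symmetrization. Symmetrization of multiply covering maps has a long history in geometric function theory \citep{Hay94,Dub14}.

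\begin{prop}\label{prop:det}
If $g\in\cR_n$, then $\mu_g(\D)\le\mu_{g_n}(\D)=n/2$ and $\int U_g\,d\mu_g\le\int U_{g_n}d\mu_{g_n}$. Consequently $\prod_ir_i(g)\le\delta_n$.
\end{prop}
\begin{proof}
We may assume that $g$ is regular and nonconstant. Write $\log g=u+iv$ and $U=U_g$. Then
\begin{equation}\label{eq:mu}
d\mu_g=\sigma(u)|\nabla u|^2dA,\qquad\sigma(t)=\frac1{4\pi\cosh^2t},\qquad\int_\R\sigma\,dt=\frac1{2\pi}.
\end{equation}

\emph{Step 1: the level curves.} Let $\mathcal C$ be the set of critical values of $u$ on $\overline\D$ and of its restriction to $\partial\D$. It is finite by analyticity, and it contains the extreme values of $u$. For $t\notin\mathcal C$, the set $\Gamma_t=\{z\in\overline\D:u(z)=t\}$ is a compact curve, possibly empty, which is transverse to $\partial\D$. By the maximum principle it has no closed component. It is thus a finite union of arcs with endpoints on $\partial\D$. Along each arc, $v$ is strictly monotone and $|dv|=|\nabla u|\,|dz|$. For $\Psi$ smooth on $\overline\D$, Green's formula on $\{u>t\}\cap\D$ and the Cauchy--Riemann equations give
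\begin{equation}\label{eq:flux}
\int_{\Gamma_t}\Psi\,|dv|=\int_{\partial\D\cap\{u>t\}}\Psi\,\partial_\theta v\,d\theta-\int_{\D\cap\{u>t\}}\nabla\Psi\cdot\nabla u\,dA .
\end{equation}
Since $g$ is regular, each $\varphi_j$ in \eqref{eq:factors} can be taken to map $\overline\D$ onto a point or a closed disc not containing $0$. On $\partial\D$, its argument is then constant, or it increases on one arc, by less than $\pi$, and decreases on the other. Taking $\Psi=1$ in \eqref{eq:flux}, we obtain
\begin{equation}\label{eq:length}
L(t):=\int_{\Gamma_t}|dv|\le\sum_{j=1}^n\int_{\partial\D}(\partial_\theta\arg\varphi_j)^+d\theta\le\pi n .
\end{equation}
By the coarea formula, $\mu_g(\D)=\int\sigma(t)L(t)\,dt\le n/2$. On the other hand $\mu_{g_n}(\D)=\int_S\sigma(t)\,dt\,dv=n/2$.

\emph{Step 2: symmetrization between critical values.} Let $I$ be a bounded component of $\R\setminus\mathcal C$. Over $I$, the map $u$ and its restriction to $\partial\D$ are proper submersions, so the arcs of $\Gamma_t$ move smoothly with $t\in I$. Hence $\D\cap u^{-1}(I)$ has finitely many components, and $\log g$ maps each of them conformally onto a bounded region
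\[
\{t+iv:\ t\in I,\ v_-(t)<v<v_+(t)\}
\]
with $v_\pm$ smooth. Translate these regions vertically so that their closures are disjoint. Transport $U$ to them and extend it by zero. As $U=0$ on $\partial\D$, we obtain a nonnegative, bounded, locally Lipschitz function $W$ on $I\times\R$, with bounded support. By conformal invariance, its Dirichlet integral equals that of $U$ over $\D\cap u^{-1}(I)$. In particular $W$ belongs to the Sobolev space $H^1(I\times\R)$.

Let $W^\star(t,\cdot)$ be the symmetric nonincreasing rearrangement of $W(t,\cdot)$. By \eqref{eq:length}, it vanishes for $|v|>\pi n/2$. Rearrangement is a contraction on nonnegative functions of $L^2(\R)$, and it does not increase the $L^2$ norm of the derivative \citep[Theorem~3.5 and Lemma~7.17]{LL01}. The first fact controls the difference quotients in $t$, and the second controls $\partial_v$. Thus $W^\star\in H^1(I\times\R)$ and
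\begin{equation}\label{eq:PS}
\int_{I\times\R}|\nabla W^\star|^2\,dt\,dv\le\int_{\D\cap u^{-1}(I)}|\nabla U|^2dA .
\end{equation}
Do this for every bounded component $I$, and set $W^\star=0$ over the two unbounded components.

\emph{Step 3: gluing at the critical values.} For $t\notin\mathcal C$ and each integer $k\ge1$, formula \eqref{eq:flux} with $\Psi=U^k$ gives
\begin{equation}\label{eq:moments}
\int_\R W^\star(t,v)^k\,dv=\int_{\Gamma_t}U^k\,|dv|=-\int_{\D\cap\{u>t\}}\nabla(U^k)\cdot\nabla u\,dA .
\end{equation}
The right side is continuous in $t\in\R$, since level sets of $u$ have zero area. At a point of $\mathcal C$, the map $t\mapsto W^\star(t,\cdot)$ has left and right limits in $L^2(\R)$, because $W^\star$ is $H^1$ on each side. Both limits are symmetric, nonincreasing in $|v|$, bounded by $\max U$, and supported in $[-\pi n/2,\pi n/2]$. By \eqref{eq:moments}, all their powers have equal integrals. They are therefore equimeasurable, and so they coincide. This shows that $W^\star\in H^1(\R^2)$. Its support is a bounded subset of $\overline S$.

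\emph{Step 4: comparison.} The function $U^\star=W^\star\circ\log g_n$ belongs to $H_0^1(\D)$. By \eqref{eq:PS}, its Dirichlet integral is at most that of $U$. By \eqref{eq:mu}, the coarea formula and \eqref{eq:moments} with $k=1$, we have $\int U^\star d\mu_{g_n}=\int U\,d\mu_g$. Using \eqref{eq:green} for $g$ and then for $g_n$,
\begin{align*}
\int U\,d\mu_g&=2\int U\,d\mu_g-\frac1{4\pi}\int|\nabla U|^2dA\le2\int U^\star d\mu_{g_n}-\frac1{4\pi}\int|\nabla U^\star|^2dA\\
&=\frac1{4\pi}\int\big(2\nabla U^\star\cdot\nabla U_{g_n}-|\nabla U^\star|^2\big)dA\le\frac1{4\pi}\int|\nabla U_{g_n}|^2dA=\int U_{g_n}d\mu_{g_n}.
\end{align*}
The last assertion of the proposition follows from Lemma~\ref{lem:area}.
\end{proof}

\subsection{PAIRING THE GAINS: TIME REVERSAL}

\begin{prop}\label{prop:pair}
If $g\in\cR_n$, then $r_i(g)^{-1}+r_{n+1-i}(g)^{-1}\ge1$ for all $i$, with equality for $g=g_n$.
\end{prop}
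\begin{proof}
For a polynomial $f$, write $[f]$ for the kernel $f(z)\overline{f(\zeta)}/\big(\chi(z)\overline{\chi(\zeta)}(1-z\bar\zeta)\big)$. The operator $Z=\Id-\sT_g$ has kernel $[\chi]-[p]-[q]$, and the orthogonal projection $P_E$ onto $E$ has kernel $[\chi]-[\chi^\sharp]$. The map $f/\chi\mapsto z^{n-1}\overline{f(1/\bar z)}/\chi$ is an antiunitary involution of $E$. Conjugating $Z$ by it gives an operator $Z'$ on $E$ with the same eigenvalues. Expanding the kernel of $Z$ in an orthonormal basis of eigenvectors and applying the involution to each of them, we find that $Z'$ has kernel $[p^\sharp]+[q^\sharp]-[\chi^\sharp]$. So $P_E-Z-Z'$ has kernel
\[
\big([p]-[p^\sharp]\big)+\big([q]-[q^\sharp]\big).
\]
Since $p$ has no zero in $\D$, the quotient $p^\sharp/p$ is a finite Blaschke product or a unimodular constant. Hence $[p]-[p^\sharp]$ is positive semidefinite, which is the Schur--Cohn criterion. The same holds for $q$. Thus $Z\preccurlyeq\Id-Z'$ on $E$. Comparing the $i$-th largest eigenvalues gives $1-r_i(g)^{-1}\le r_{n+1-i}(g)^{-1}$. For $g_n$, we have $p^\sharp=p$ and $q^\sharp=\pm q$, so $Z=\Id-Z'$.
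\end{proof}

\subsection{PROOFS OF THE TWO THEOREMS}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption \eqref{eq:H} says that $g\in\cR_n$. So (i)--(iii) follow from Lemma~\ref{lem:kalman} and Propositions~\ref{prop:norm}, \ref{prop:det} and~\ref{prop:pair}. The function $cs^{-n}$ differs from $s^{-n}$ by a sign and a dilation of the half-plane, so it has the same gains. If $r_1=\kappa_n$, then by Proposition~\ref{prop:norm} $g$ has a single zero and a single pole, both on the boundary. The zero is at infinity because $g$ is strictly proper. The pole is then at $0$ because $g$ is real. Hence $g=cs^{-n}$.

If $\Pi_0\preccurlyeq\Pi$, the comparison principle for Riccati equations gives $\Pi(t)\preccurlyeq\Pi$ and $\Sigma(t)\preccurlyeq\Sigma$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. By \eqref{eq:Kfinite}, the eigenvalues of $K(t,t|T)^{-1}\Pi(t)$ are thus at most the corresponding $r_i$, and (i)--(iii) hold for them.

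Finally, let $(M_\gamma,N_\gamma)$ be the pair \eqref{eq:MN} of $\gamma g$. Testing $\sT_{\gamma g}$ on $k_\zeta$ gives
\[
r_1(\gamma g)^{-1}\le|M_\gamma(\zeta)|^2+|N_\gamma(\zeta)|^2,\qquad\zeta\in\D .
\]
If $\zeta$ is a zero of $g$, then $N_\gamma(\zeta)=0$. On $\partial\D$, $|M_\gamma|^2=(1+\gamma^2|g|^2)^{-1}$ tends to $0$ a.e.\ and boundedly as $\gamma\to\infty$, so $M_\gamma(\zeta)\to0$. If $\zeta$ is a pole, exchange the roles of $M_\gamma$ and $N_\gamma$ and let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiener}]
We work on the disc in discrete time and on the half-plane in continuous time, and set $e_t=z^t$ or $e_t=e^{-st}$ accordingly. Reflecting zeros and poles across the boundary, we may assume that $g\in\cR_n$. Then $M$ and $N$ are outer. Let $\phi\in\cH^2$ be outer with $|\phi|^2=S_X+S_V$, so that $S_X=|N\phi|^2$ and $S_V=|M\phi|^2$. The spectral representation
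\[
X(-t)\mapsto(e_tN\phi,0),\qquad V(-t)\mapsto(0,e_tM\phi)
\]
identifies the complexified Gaussian space of $(X,V)$ with $L^2\oplus L^2$. By the Beurling--Lax theorem, the past of $(X,V)$ becomes $\cH^2\oplus\cH^2$, the past of $Y$ becomes $(N,M)\cH^2$, and the whole of $Y$ becomes $(N,M)L^2$.

Define $D:\cH^2\oplus\cH^2\to\cH^2$ by $D(f_1,f_2)=Mf_1-Nf_2$. By \eqref{eq:MN}, $D$ is onto, $\Ker D=(N,M)\cH^2$ and $DD^*=\sT_g$. The distance from $\xi$ to $(N,M)L^2$ is computed pointwise on the boundary and equals $\|D\xi\|$. The distance from $\xi$ to $\Ker D$ is the least norm of a preimage of $D\xi$. Therefore
\begin{equation}\label{eq:twovar}
\Var(\xi\,|\,Y(t),\text{ all }t)=\|D\xi\|^2,\qquad\Var(\xi\,|\,Y(t),\,t\le0)=\langle\sT_g^{-1}D\xi,D\xi\rangle .
\end{equation}
Proposition~\ref{prop:norm} now gives \eqref{eq:wiener}. Given the past of $Y$, the remaining randomness in the past of $X$ is the Gaussian space $(\Ker D)^\perp$. Its covariance given all of $Y$ is the restriction of $D^*D$, which is unitarily equivalent to $\sT_g$. The mutual information is thus $-\frac12\log\det\sT_g$. By Proposition~\ref{prop:det}, it is at most $\frac12\log\delta_n$, with equality for $g=g_n$.

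It remains to show that $\kappa_n$ is optimal for $\xi=X(0)$. Take $g=g_n$. The space $M_nN_n\cH^2$ is dense in $\cH^2$, and $\sT_{g_n}$ commutes with $f\mapsto\overline{f(\bar{\,\cdot\,})}$. So there is a nonzero $f\in\cH^2$, real on the real axis, such that the Rayleigh quotient of $\sT_{g_n}^{-1}$ at $M_nN_nf$ is as close to $\kappa_n$ as we wish. Let $\phi$ be the outer factor of $f$. Multiplying a preimage of $M_nN_n\phi$ under $D$ by the inner factor of $f$ gives a preimage of $M_nN_nf$ with the same norm. Hence the Rayleigh quotient at $M_nN_n\phi$ is at least as large. The even densities $S_X=|N_n\phi|^2$ and $S_V=|M_n\phi|^2$ satisfy the assumptions, and $DX(0)=M_nN_n\phi$. We conclude by \eqref{eq:twovar}.
\end{proof}

\section{COMPLEMENTS ON CONTROL AND ON THE ASSUMPTIONS}\label{sec:complements}

\subsection{SPACES OF TRAJECTORIES AND STABILITY MARGINS}

For an unbounded interval $I$, let $\cS^x_I$ be the space of $x\in L^2(I;\R^n)$ such that $\dot x=Fx+Gu$ for some $u\in L^2(I)$, with squared norm $\int_I(u^2+(Hx)^2)\,dt$. This is the steady-state form of the space of trajectories of \citet{AB22}. For the chain of integrators, it is the Sobolev space of order $n$ with squared norm $\|f\|_{L^2}^2+\|f^{(n)}\|_{L^2}^2$.

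\begin{cor}\label{cor:control}
Among the models \eqref{eq:model} of order $n$ which satisfy \eqref{eq:H}:
\begin{enumerate}
\item[(a)] the least norm of an extension operator from $\cS^x_{(-\infty,0]}$ to $\cS^x_\R$ is at most $\kappa_n^{1/2}$;
\item[(b)] the optimal stability margin of the plant $g$, for perturbations of its normalized coprime factors, is at least $\kappa_n^{-1/2}$.
\end{enumerate}
In both cases, equality holds if and only if $g=cs^{-n}$.
\end{cor}
\begin{proof}
By completion of squares in the algebraic Riccati equations, the least squared norm of a trajectory with $x(0)=x_0$ is $\langle\Pi^{-1}x_0,x_0\rangle$ on $(-\infty,0]$ and $\langle\Sigma x_0,x_0\rangle$ on $[0,\infty)$. The optimal continuation is linear in $x_0$. So the least squared norm of an extension operator is $1+\lambda_{\max}(\Pi\Sigma)=r_1$. By \citet{GM89}, the margin in (b) is $(1+\lambda_{\max}(\Pi\Sigma))^{-1/2}=r_1^{-1/2}$. Apply Theorem~\ref{thm:main}(i).
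\end{proof}

\subsection{THE ROLE OF THE ASSUMPTIONS}

\begin{remark}[Phase in place of order]
The inequality of Proposition~\ref{prop:norm} uses the degree only to produce $\varphi$. So a model of any order which satisfies \eqref{eq:H} and $|\arg g|<k\pi/2$ on the open right half-plane has $r_1\le\kappa_k$. The case $k=1$ is the familiar bound $\lambda_{\max}(\Pi\Sigma)\le1$ for passive systems.
\end{remark}

\begin{remark}[Several inputs and outputs]
With two inputs and two outputs, no bound in terms of the order exists. Consider
\[
g(s)=\begin{pmatrix}\gamma(s-1)/(s+1)^2&\varepsilon/(s+1)\\ \varepsilon/(s+1)&0\end{pmatrix}.
\]
For $\varepsilon\ne0$, this matrix is holomorphic and invertible in the right half-plane. It has a stable realization of order $4$ depending continuously on $\varepsilon$, and the nonzero eigenvalues of $\Pi\Sigma$ depend only on the transfer function. As $\varepsilon\to0$, $r_1$ therefore tends to the largest gain of $\gamma(s-1)/(s+1)^2$, which is unbounded in $\gamma$ by Theorem~\ref{thm:main}.
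\end{remark}

\begin{remark}[Time-varying models]
Time invariance is needed as well. Take $n=1$, $F=0$ and $\Pi_0=0$ on $[0,2]$, with $G$ supported in $[0,1]$ and $H$ in $[1,2]$. The gain at $t=1$ is $1+(\int G^2)(\int H^2)$, which is arbitrarily large.
\end{remark}

\section{SUMMARY OF RESULTS}\label{sec:summary}

The gains of smoothing over filtering of a scalar time-invariant model are the reciprocals of the nontrivial eigenvalues of the operator \eqref{eq:T}. Under \eqref{eq:H}, the order of the model limits its phase in two ways. The phase ranges over an interval of length at most $\pi n$, which bounds the largest gain by subordination. Its total increase along the boundary is at most $\pi n$, which bounds the product of the gains through \eqref{eq:area} and symmetrization. The chain of integrators exhausts both limits. Table~\ref{tab} collects the extremal values.

\begin{table}[h]
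\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$n=1$&$n=2$&$n=3$&$n\to\infty$\\ \hline
largest variance ratio $\kappa_n$&$2$&$4+2\sqrt2$&$18+12\sqrt2$&$\exp\big((8\mathsf C/\pi+o(1))\,n\big)$\\ \hline
largest determinant ratio $\delta_n$&$2$&$8$&$72$&$\exp\big((7\zeta(3)/2\pi^2+o(1))\,n^2\big)$\\ \hline
smallest $\tr(\Pi^{-1}K)$&$1/2$&$1$&$3/2$&$n/2$\\ \hline
smallest optimal margin $\kappa_n^{-1/2}$&$0.707$&$0.383$&$0.169$&$\exp\big(-(4\mathsf C/\pi+o(1))\,n\big)$\\ \hline
\end{tabular}
\caption{Extremal values over the scalar models of order $n$ satisfying \eqref{eq:H}. Each is attained by $g(s)=s^{-n}$.}\label{tab}
\end{table}

\noindent\tb{Conclusion.} Among the spaces of trajectories of scalar models of order $n$ satisfying \eqref{eq:H}, the Sobolev space is the hardest to extend, and its process is the one for which future observations matter most. Two questions remain open. We do not know whether the chain of integrators also maximizes the partial products $r_1\cdots r_k$ for $1<k<n$ and all $n$, and we have not determined the cases of equality in Theorem~\ref{thm:main}(ii).

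\section*{Appendix}

\subsection*{A.1 Computation of $\delta_n$}

Let $g$ be regular, and write $p$, $q$ and $\chi$ as constant multiples of $\prod_j(1-\alpha_jz)$, $\prod_j(1-\alpha'_jz)$ and $\prod_j(1-\eta_jz)$. Then $km_k=\sum_j(\eta_j^k-\alpha_j'^{\,k})$ and $k\ell_k=\sum_j(\eta_j^k-\alpha_j^k)$. Summing the series in \eqref{eq:HH},
\[
\prod_ir_i(g)=\prod_{i,j=1}^n\frac{(1-\eta_i\bar\eta_j)(1-\alpha'_i\bar\alpha_j)}{(1-\eta_i\bar\alpha_j)(1-\alpha'_i\bar\eta_j)} .
\]
Apply this to $g_n(\rho\,\cdot)$ and let $\rho\to1$. On the half-plane, $M_n=s^n/\beta(s)$ and $N_n=1/\beta(s)$. So in the limit $\alpha_j=-1$, $\alpha'_j=1$ and $\eta_j=(1-c_j)/(1+c_j)$, and the factor of index $(i,j)$ equals $(c_i+\bar c_j)/\bar c_j$. The $c_j$ have modulus one and their set is closed under conjugation. Hence
\[
\delta_n=\prod_{i,j}|c_i+c_j|=\prod_{i,j}2\cos\frac{\pi(i-j)}{2n}.
\]
Grouping the terms by $|i-j|$ gives a Riemann sum. With $\log(2\cos\frac\theta2)=\sum_{k\ge1}(-1)^{k-1}k^{-1}\cos k\theta$, we get
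\[
\frac{\log\delta_n}{n^2}\to2\int_0^1(1-x)\log\Big(2\cos\frac{\pi x}2\Big)dx=\frac4{\pi^2}\sum_{k\text{ odd}}\frac1{k^3}=\frac{7\zeta(3)}{2\pi^2}.
\]

\subsection*{A.2 Computation of $\kappa_n$}

By Corollary~\ref{cor:control}, $\kappa_n^{1/2}$ is the Sobolev extension constant studied by \citet{Kal02}. We derive what we need directly. Realize $s^{-n}$ by $\dot x_i=x_{i+1}$ for $i<n$, $G=e_n$ and $H=e_1^*$. Then $F^*=JFJ$ and $H^*=JG$, so $\Pi=J\Sigma J$. The optimal closed loop $F-GG^*\Sigma$ has characteristic polynomial $\beta$, whence $\Sigma e_n=a:=(\beta_0,\dots,\beta_{n-1})^*$. With $\Sigma_{0,j}=0$, the algebraic Riccati equation gives
\[
\Sigma_{i,j}=\beta_{i-1}\beta_j-\Sigma_{i-1,j+1},\qquad1\le i\le n,\quad1\le j<n .
\]
Iterating yields $\Sigma=\Sigma^{(n)}$, which proves the formula for $\kappa_n$.

The $\beta_j$ are positive for $0\le j\le n$, so $|\Sigma_{ij}|\le\beta(1)^2$ and $\kappa_n-1\le\|\Sigma\|^2\le n^2\beta(1)^4$. For a lower bound, the Cauchy--Schwarz inequality gives $\Sigma\succcurlyeq aa^*/\Sigma_{nn}$, and $\Sigma_{nn}=\beta_{n-1}\le n$. Since $\beta_j=\beta_{n-j}$,
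\[
\kappa_n-1\ge\frac{(a^*Ja)^2}{n^2}=\frac1{n^2}\Big(\sum_j\beta_j\beta_{j+1}\Big)^2 .
\]
Let $d(s)=\sum_jd_js^j$ be the quotient of $\beta$ by $s+1$ if $n$ is odd, and by $s^2+2\cos(\pi/2n)s+1$ if $n$ is even. It has at most $n$ coefficients, all nonnegative. Moreover $\beta_j\ge d_j$, $\beta_{j+1}\ge d_j$ and $d(1)\ge\beta(1)/4$. Thus $\sum_j\beta_j\beta_{j+1}\ge\sum_jd_j^2\ge\beta(1)^2/(16n)$, and
\[
\frac{\beta(1)^4}{256\,n^4}\le\kappa_n-1\le n^2\beta(1)^4 .
\]
Finally,
\[
\frac1n\log\beta(1)=\frac1n\sum_j\log|1+c_j|\to\frac1\pi\int_{-\pi/2}^{\pi/2}\log\Big(2\cos\frac\theta2\Big)d\theta=\frac{2\mathsf C}\pi ,
\]
so $\kappa_n^{1/n}\to e^{8\mathsf C/\pi}$. This completes the proof of Proposition~\ref{prop:constants}.

\end{document}
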